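# Controlled variable selection with censored data when censoring depends on the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a procedure that controls the proportion of falsely selected variables in finite samples when unimportant covariates may drive the censoring. It needs a known covariate distribution and a known upper bound on the probability that a failure at time $t$ is censored. It needs no model for the failure or censoring times. We then determine the cost of such a guarantee. Consider the semiparametric linear model with $d$ Gaussian covariates, $s$ important ones, and failure and censoring probabilities of order $t^\nu$ and at most $t$ near time zero. If $d/s\to\infty$ and $s\log(ed/s)\log^2 n=o(n)$, the weakest coefficients that a valid procedure can recover are of order

$$\{\log(ed/s)/n\}^{1/2}+s^{-1/2}(s^{1/2}/n)^{1/(2+\nu)}.$$

A penalized Gehan estimator, checked against pseudo-variables, attains this rate. The second term is the cost of censoring, and it is negligible once $s\ge n^{\nu/(1+\nu)}$.

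KEY WORDS: Accelerated failure time; False discovery rate; Knockoffs; Minimax rate; Pseudo-variables; Survival analysis.

## 1 Introduction

In a survival study, the variables that predict loss to follow-up need not be those that predict failure, and a selection procedure should report only the latter. Let $T$ be a failure time, $C$ a censoring time and $\mathbf X$ a $d$-vector of covariates. We observe $n$ independent copies of $(Z,\Delta,\mathbf X)$, where $Z=\min(T,C)$ and $\Delta=I(T\le C)$. Variable $j$ is *unimportant* if $T$ is independent of $X_j$ given the other covariates $\mathbf X_{-j}$. Write $\mathcal N$ for the set of such variables. A selected set $R$ has false selection proportion

$$\mathrm{FSP}=|R\cap\mathcal N|/\max(|R|,1),$$

whose mean is the false discovery rate (FDR). The *power* is the expected fraction of important variables that are selected.

Johnson (2008) studied selection in the semiparametric linear model

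$$\log T=\boldsymbol\beta^T\mathbf X+\epsilon, \tag{1}$$

where $\epsilon$ has an unknown distribution $F$, and $T$ and $C$ are independent given $\mathbf X$. He proposed penalized rank estimators and derived their properties for fixed $d$. He also adapted the pseudo-variable method of Wu, Boos, and Stefanski (2007), which aims to control false selections, and assessed it by simulation. We ask whether false selections can be controlled when censoring depends on the covariates, and at what cost in power.

Later methods fall into two classes. Those in the first rely on large-sample approximations within a regression model, such as the Cox model (Miller and Breheny, 2019; Van Lancker, Dukes, and Vansteelandt, 2021). Those in the second compare real with simulated variables (Barber and Candès, 2015; Candès et al., 2018; for censored data, Li, Yu, and Zhao, 2023; Mehler, Koka, and Muma, 2026).

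Among the latter, model-X knockoffs give finite-sample control with no outcome model. Applied to $(Z,\Delta)$, however, their guarantee concerns variables that are irrelevant to that *pair*. It does not cover an unimportant variable that affects censoring. Such a variable can change which subjects remain at risk and so acquire an apparent effect on the hazard. Extending knockoffs to this case is listed as an open problem in arXiv:2612.43257, Section 6.

We solve this problem under a bound on early censoring. Two facts make it possible. First, among early failures the biases of *all* unimportant variables together have a small Euclidean norm, whatever $d$ may be. Second, a few early failures suffice to check an entire fitted coefficient vector, even when they are too few to test any one coefficient. We then construct censoring mechanisms showing that the resulting rate cannot be improved. To our knowledge, the procedure and the rate are new.

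Several ingredients are borrowed. Heckman and Honoré (1989) identified competing risks through their behaviour near time zero. Bounded selection bias underlies sensitivity analysis (Rosenbaum, 2002), where Fogarty and Small (2016) and Zheng, D'Amour, and Franks (2021) use the fact that one confounder cannot be worst for many comparisons at once. Estimating a squared error on held-out data follows Robins and van der Vaart (2006). Our lower bound hides a variable in the covariates, as in Robins and Ritov (1997) and Shah and Peters (2020), and uses the mixture method of Ingster and Suslina (2003).

Section 2 describes the methods, Section 3 states the results and Section 4 gives an example. Conditions and proofs are in the appendices. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ and $\asymp$ hide constants free of $n,d,s$ and the coefficient size $\delta$.

## 2 Methods

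### 2.1 Pseudo-variables and early failures

We make two assumptions.

**P.** For each subject we generate pseudo-variables $\tilde{\mathbf X}$ from $\mathbf X$ alone. Interchanging $X_j$ and $\tilde X_j$ leaves the law of $(\mathbf X,\tilde{\mathbf X})$ unchanged, for each $j$.

**C.** For a known nondecreasing function $\rho$, we have $\mathrm{pr}(\Delta=0\mid\mathbf X,T)\le\rho(T)$.

Condition P defines the knockoffs of Candès et al. (2018), which can be generated when the law of $\mathbf X$ is known. Condition C holds with $\rho(t)=Kt$ if $T$ and $C$ are independent given $\mathbf X$ and the conditional censoring hazard is at most $K$. It also permits dependent censoring.

Choose contrasts $A_j=a_j(X_j,\tilde X_j)$ that change sign when their arguments are interchanged, with

$$|A_j|\le M,\qquad E(A_j^2\mid\mathbf X_{-j})\le1. \tag{2}$$

The choice $A_j=\mathrm{sgn}(X_j-\tilde X_j)$ always qualifies. Call a subject an *early failure* if $Z\le\tau$ and $\Delta=1$, and put $\boldsymbol\mu=E(\mathbf A\mid Z\le\tau,\Delta=1)$.

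**Lemma 1.** *Under P, C and (2), if $\rho(\tau)\le1/2$, then $\|\boldsymbol\mu_{\mathcal N}\|\le\rho(\tau)$.*

### 2.2 Controlling the false selection proportion

Set aside part of the sample for checking.

**Algorithm 1.**

1. From the remaining data, by any method, choose $\tau$ with $\rho(\tau)\le1/2$ and a guess $\mathbf w$ of $\boldsymbol\mu$. Let $J$ be the support of $\mathbf w$ and $k=|J|$. Restrict all vectors to $J$.

2. Divide the early failures in the checking sample, in their order of appearance in the data, into two groups of equal size $m$. Discard one subject if necessary. If $k=0$ or $m=0$, select nothing. Denote the contrasts in the two groups by $\mathbf A_i$ and $\mathbf A_l'$, with means $\bar{\mathbf A}$ and $\bar{\mathbf A}'$.

3. For $0<\alpha<1$, compute
$$Q=(\bar{\mathbf A}-\mathbf w)^T(\bar{\mathbf A}'-\mathbf w),\qquad \widehat\Theta=m^{-2}\sum_{i,l}(\mathbf A_i^T\mathbf A_l')^2,$$
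$$\widehat x=\max\Big\{\frac{(2\widehat\Theta)^{1/2}}{m},\frac{18M^2k}{\alpha m^2}\Big\},\qquad \widehat B=\rho(\tau)+Q_+^{1/2}+4(\widehat x/\alpha)^{1/2}.$$

4. Let $R(u)=\{j\in J:|w_j|\ge u\}$. For a target level $0<q<1$, select $R(u)$ for the smallest $u\in\{|w_j|:j\in J\}$ such that $\widehat B^2\le qu^2|R(u)|$. If there is no such $u$, select nothing.

### 2.3 A first stage based on the penalized Gehan statistic

Suppose $\mathbf X\sim N(\mathbf0,\boldsymbol\Sigma)$, with eigenvalues in $[1/\Lambda,\Lambda]$. Take jointly Gaussian pseudo-variables with covariance $\boldsymbol\Sigma$ and $\mathrm{cov}(\mathbf X,\tilde{\mathbf X})=\boldsymbol\Sigma-\mathbf I/\Lambda$. Then

$$\boldsymbol\xi=(\Lambda/2)^{1/2}(\mathbf X-\tilde{\mathbf X})\sim N(\mathbf0,\mathbf I),\qquad\mathrm{cov}(\boldsymbol\xi,\mathbf X)=(2\Lambda)^{-1/2}\mathbf I.$$

Let $A_j$ be $\xi_j$ clipped at $\pm M$, with $M=\log n$. Since $\xi_j$ is independent of $\mathbf X_{-j}$, (2) holds.

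Split the sample into four equal parts and reserve the fourth for checking. Put $e_i(\mathbf b)=\log Z_i-\mathbf b^T\mathbf X_i$. The Gehan loss $L(\mathbf b)$ is the average, over pairs $i<l$ in the first part, of

$$\Delta_i\{e_l(\mathbf b)-e_i(\mathbf b)\}_++\Delta_l\{e_i(\mathbf b)-e_l(\mathbf b)\}_+.$$

**Algorithm 2** (step 1 of Algorithm 1).

1. Let $\widehat{\boldsymbol\beta}$ minimize $L(\mathbf b)+\lambda\|\mathbf b\|_1$. Put $v_j=\widehat\beta_jI(|\widehat\beta_j|>\lambda)$, and let $k$ be the number of non-zero $v_j$.
2. Let $N(t)$ count the failures observed by time $t$ in the second part. Put $\tau=\inf\{t:N(t)\rho(t)^2\ge k^{1/2}\}$.
3. Let $\mathbf w$ be the orthogonal projection onto $\mathbf v$ of the mean contrast of the early failures in the third part.

Select nothing if a step is undefined or if $\rho(\tau)>1/2$.

## 3 Finite-Sample and Asymptotic Results

The first theorem does not use model (1), sparsity or Gaussian covariates.

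**Theorem 1** *Assume P, C and (2). For every $n$, $d$ and first stage, Algorithm 1 has the following properties.*

*(i) $\mathrm{pr}(\mathrm{FSP}>q)\le\alpha$. In particular, $\mathrm{FDR}\le q+\alpha$.*

*(ii) Let $D=\|\boldsymbol\mu_J-\mathbf w\|$, and let $\boldsymbol\Gamma$ be the second moment matrix of $\mathbf A_J$ among early failures. Given the first stage and $m\ge1$,*

$$E\widehat B\le D+\rho(\tau)+c_\alpha\big(\|\boldsymbol\Gamma\|^{1/2}k^{1/4}m^{-1/2}+Mk^{1/2}m^{-1}\big),$$

*where $c_\alpha$ depends only on $\alpha$.*

Remark 1. The level $\alpha$ may depend on the first stage. Taking $\alpha=q/k$ gives $E|R\cap\mathcal N|\le qE(1+|R|)$, which is the false selection rate criterion of Wu et al. (2007). Our power results are for fixed $\alpha$.

Conditions A1–A4 in Appendix 1 describe model (1) with Gaussian covariates and $s$ non-zero coefficients, each at least $\delta$ in absolute value. They imply $\mathrm{pr}(T\le t)\asymp t^\nu$ near zero. Censoring may depend on all the covariates, subject to conditional independence and $\mathrm{pr}(C<t\mid\mathbf X)\le Kt$.

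**Theorem 2** *Assume A1–A4, let $n,d\to\infty$, and fix $q$ and $\alpha$. Run Algorithms 1 and 2 with $\rho(t)=K_nt$, where $K_n\ge K$, and with $\lambda\ge c_\Lambda\{\log(ed/s)/n\}^{1/2}$, where $c_\Lambda$ is a sufficiently large constant depending only on $\Lambda$. Put*

$$r_n=(K_n^\nu s^{1/2}/n)^{1/(2+\nu)}.$$

*If $r_n\log n\to0$ and $\delta/(\lambda+s^{-1/2}r_n)\to\infty$, then the power tends to one.*

Remark 2. The procedure does not use $F$, $\nu$ or $\delta$. With $\lambda=c_\Lambda\{\log(ed)/n\}^{1/2}$ it does not use $s$ either.

For the converse, let $\mathcal P_K$ be the class of laws under which $\mathbf X\sim N(\mathbf0,\mathbf I)$, $T$ and $C$ are independent given $\mathbf X$, and $\mathrm{pr}(C<t\mid\mathbf X)\le Kt$. Theorem 1 covers this class.

For a set $S$ of size $s$, let $P_S\in\mathcal P_K$ follow (1) with $\beta_j=\delta I(j\in S)$. Its censoring time is independent of everything else, and is the minimum of $1/K$ and an exponential variable with rate $K/2$.

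**Theorem 3** *Let $F$ satisfy A3, and suppose that $s<d$, $s\le n$ and $\delta s^{1/2}\le1/\log n$. Consider any sequence of procedures, possibly randomized.*

*(i) If $\mathrm{FDR}\le q$ on $\mathcal P_K$ and $\delta s^{1/2}=o\{(s^{1/2}/n)^{1/(2+\nu)}\}$, then the power at $P_S$ is at most $2q+o(1)$.*

*(ii) If $\mathrm{FDR}\le q$ on $\mathcal P_K$, $d/s\to\infty$ and $n\delta^2=o\{\log(d/s)\}$, then the power at $P_S$, averaged over $S$, is at most $q+o(1)$.*

*(iii) If each unimportant variable is selected with probability at most $q$ throughout $\mathcal P_K$, and $\delta=o(n^{-1/(2+\nu)})$, then the power at $P_S$ is at most $q+o(1)$.*

*Suppose further that $d/n^2\to\infty$, and that $F$ is the law of a standard normal variable plus the logarithm of an independent Weibull variable with shape $\nu$. Then (i)–(iii) hold even if error control is required only for those members of $\mathcal P_K$ that follow model (1).*

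**Corollary** *Fix $q<1/2$ and the constants and $F$ in A1–A4. Suppose $d/s\to\infty$ and $s\log(ed/s)\log^2n=o(n)$, and put*

$$\delta^*=\{\log(ed/s)/n\}^{1/2}+s^{-1/2}(s^{1/2}/n)^{1/(2+\nu)}.$$

*If $\delta/\delta^*\to\infty$, there is a procedure that has $\mathrm{FDR}\le q$ whenever P and C hold with $\rho(t)=Kt$, and whose power tends to one under A1–A4. If $\delta/\delta^*\to0$, every procedure with $\mathrm{FDR}\le q$ on $\mathcal P_K$ has worst-case power at most $2q+o(1)$ under A1–A4.*

The first statement is Theorems 1 and 2 with both levels equal to $q/2$ and $K_n=K$. For the second, pass to a subsequence on which one term of $\delta^*$ is the larger, and apply Theorem 3(i) or (ii).

## 4 Example

Take exponential failure times, so that $\nu=1$, and let $d=n^2$. Then

$$\delta^*\asymp(\log n/n)^{1/2}+(ns)^{-1/3}.$$

With a bounded number of important variables, the threshold is $n^{-1/3}$. A method that reliably finds such variables at $\delta=n^{-1/2}\log n$ therefore cannot control the FDR on $\mathcal P_K$ at any level below $1/2$.

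Now let $s=n^{1/2}$ and keep $\delta=n^{-1/2}\log n$. Our procedure selects almost all the important variables, with finite-sample control. Yet by Theorem 3(iii), a valid test of a single coefficient has asymptotically no more power than its level. The list can be certified although none of its members can.

For larger $s$, the user can afford a very conservative censoring bound. The term $s^{-1/2}r_n$ remains at most $n^{-1/2}$ as long as $K_n\le s/n^{1/2}$.

## 5 Remarks

Condition C cannot in general be verified from the data. A version of Algorithm 1 does without it. Appendix 2 shows that, for any censoring mechanism,

$$\|\boldsymbol\mu_{\mathcal N}\|^2\le\frac{\mathrm{pr}(Z\le\tau,\Delta=0)}{\mathrm{pr}(Z\le\tau,\Delta=1)}. \tag{3}$$

One may replace $\rho(\tau)$ by the square root of a binomial upper confidence limit for these odds, and add its error probability to $\alpha$. This version is useful when early censoring is rare compared with early failure.

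The results have several limits. The constants come from Chebyshev's inequality and are conservative, and we report no numerical study. The sharp rate is proved for Gaussian covariates and polynomial lower tails, which excludes lognormal failure times. Within model (1) alone, the lower bound caused by censoring is proved only for $d/n^2\to\infty$ and the stated error law.

## Appendix 1

### Regularity Conditions

The quantities $\Lambda\ge1$, $K>0$, $\nu>0$ and $F$ are fixed.

A1. $\mathbf X\sim N(\mathbf0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is known and has eigenvalues in $[1/\Lambda,\Lambda]$.

A2. Model (1) holds with $\epsilon$ independent of $\mathbf X$ and $\|\boldsymbol\beta\|\le\Lambda$. Exactly $s\ge1$ coefficients are non-zero, each at least $\delta$ in absolute value.

A3. $F$ has a bounded positive density $f$, with $f(y)\asymp e^{\nu y}$ for $y\le0$. The first three derivatives of $\log f$ are bounded on every half-line $(-\infty,y_0]$.

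A4. $T$ and $C$ are independent given $\mathbf X$, and $\mathrm{pr}(C<t\mid\mathbf X)\le Kt$ for $t>0$.

Condition A3 covers Weibull, log-logistic and gamma failure times with shape $\nu$. Condition A4 imposes no smoothness or sparsity on the way censoring depends on $\mathbf X$.

## Appendix 2

### Proof of Lemma 1 and Theorem 1

If $j\in\mathcal N$, the law of $T$ given $(\mathbf X,\tilde{\mathbf X})$ depends only on $\mathbf X_{-j}$. Interchanging $X_j$ and $\tilde X_j$ therefore preserves the law of $(\mathbf X,\tilde{\mathbf X},T)$. It changes the sign of $A_j$ and of no other contrast. Hence $E(A_j\mid T)=0$ and $E(A_jA_l\mid T)=0$ for $l\ne j$. Also $E(A_j^2\mid T)\le1$ by (2), because $A_j$ is independent of $T$ given $\mathbf X_{-j}$.

Let $\mathbf u$ be a unit vector supported on $\mathcal N$. Given $T\le\tau$, the variable $\mathbf u^T\mathbf A$ thus has mean zero and variance at most one. Put $\omega=\mathrm{pr}(\Delta=1\mid\mathbf X,T)$, which also equals $\mathrm{pr}(\Delta=1\mid\mathbf X,\tilde{\mathbf X},T)$. On $\{T\le\tau\}$ it lies in $[1-\rho(\tau),1]$. Therefore

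$$\mathbf u^T\boldsymbol\mu=\frac{\mathrm{cov}(\mathbf u^T\mathbf A,\omega\mid T\le\tau)}{E(\omega\mid T\le\tau)}\le\frac{\rho(\tau)/2}{1-\rho(\tau)}\le\rho(\tau),$$

which proves Lemma 1. Without C, write $p$ for the denominator and bound the variance of $\omega$ by $p(1-p)$. This gives $\|\boldsymbol\mu_{\mathcal N}\|^2\le(1-p)/p$, and (3) follows because $Z\le T$.

For Theorem 1, condition on the first stage and on which checking subjects are early failures. Their contrasts are independent, with mean $\boldsymbol\mu_J$ and covariance $\mathbf V\preceq\boldsymbol\Gamma$. Put $\Theta=\|\boldsymbol\Gamma\|_F^2=E\widehat\Theta$ and $x=\Theta^{1/2}/m$, where $\|\cdot\|_F$ is the Frobenius norm.

We first show that $\mathrm{pr}(x>\widehat x)\le\alpha/2$. We may assume $\Theta>0$. The kernel $(\mathbf A^T\mathbf A')^2$ is at most $M^4k^2$. Its conditional mean $\mathbf A^T\boldsymbol\Gamma\mathbf A$ is at most $M^2k\Theta^{1/2}$. Both are nonnegative with mean $\Theta$. The variance formula for a two-sample U-statistic gives

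$$\mathrm{var}(\widehat\Theta)\le\Theta^2(2y+y^2),\qquad y=M^2k/(m\Theta^{1/2}).$$

If $y>\alpha/18$, then $x\le\widehat x$ by definition. Otherwise Chebyshev's inequality gives $\mathrm{pr}(\widehat\Theta<\Theta/2)\le9y\le\alpha/2$.

Next, $EQ=D^2$ and

$$\mathrm{var}(Q)=\frac2m(\boldsymbol\mu_J-\mathbf w)^T\mathbf V(\boldsymbol\mu_J-\mathbf w)+\frac{\|\mathbf V\|_F^2}{m^2}\le2D^2x+x^2. \tag{A.1}$$

With probability at least $1-\alpha/2$, therefore, $D^2\le Q+(2/\alpha)^{1/2}\{D(2x)^{1/2}+x\}$. Solving this quadratic inequality gives $D\le Q_+^{1/2}+4(x/\alpha)^{1/2}$.

On the intersection of the two events, Lemma 1 yields

$$\|\mathbf w_{\mathcal N}\|\le D+\|\boldsymbol\mu_{\mathcal N}\|\le\widehat B.$$

Then $|R(u)\cap\mathcal N|\le\widehat B^2/u^2$ for all $u>0$ simultaneously. This proves (i).

For (ii), use $Q_+^{1/2}\le D+|Q-D^2|/D$ when $D^2>x$, and $Q_+^{1/2}\le D+|Q-D^2|^{1/2}$ otherwise. By (A.1), $EQ_+^{1/2}\le D+(3x)^{1/2}$. Finally, $E\widehat x\le2^{1/2}x+18M^2k/(\alpha m^2)$ and $x\le\|\boldsymbol\Gamma\|k^{1/2}/m$. ∎

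## Appendix 3

### Proof of Theorem 2

Since $\delta s^{1/2}\le\Lambda$, the hypotheses imply $\lambda s^{1/2}\to0$.

*Step 1: the penalized Gehan estimator.* We show that, with probability tending to one,

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\lesssim\lambda s^{1/2}. \tag{A.2}$$

The argument is the usual one for Lipschitz losses (van de Geer, 2008).

At $\boldsymbol\beta+\mathbf h$, the loss of the pair $(1,2)$ is a convex, 1-Lipschitz function of $z=\mathbf h^T(\mathbf X_1-\mathbf X_2)$. Put $c_i=\log C_i-\boldsymbol\beta^T\mathbf X_i$. The derivative at $z=0$ is almost surely

$$\mathrm{sgn}(\epsilon_2-\epsilon_1)\,I\{\min(\epsilon_1,\epsilon_2)\le\min(c_1,c_2)\}.$$

By A2 and A4, this has mean zero given the covariates and censoring times. The expected increase in the loss is therefore the expectation of its nonnegative excess over the tangent at zero.

Choose a constant $a_0$ with $\mathrm{pr}(|\boldsymbol\beta^T\mathbf X|>a_0)\le0.1$, and put $t_0=1/(2K)$. Suppose both subjects satisfy

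$$|\boldsymbol\beta^T\mathbf X_i|\le a_0,\qquad C_i\ge t_0,\qquad\epsilon_i\in[\log t_0-a_0-2,\ \log t_0-a_0].$$

Then both are uncensored, and the excess is $2(|z|-|\epsilon_2-\epsilon_1|)_+$ whenever $z$ and $\epsilon_2-\epsilon_1$ have opposite signs. The density $f$ is bounded below on the stated interval, and $\mathrm{pr}(C_i\ge t_0\mid\mathbf X_i)\ge1/2$. For such covariates, the conditional mean excess is thus at least a constant times $\min(z^2,1)$. Since $\mathrm{pr}(|z|\ge\Lambda^{-1/2}\|\mathbf h\|)>0.4$, there is $c>0$ such that

$$E\{L(\boldsymbol\beta+\mathbf h)-L(\boldsymbol\beta)\}\ge c\|\mathbf h\|^2\qquad(\|\mathbf h\|\le1).$$

Put $r=4\lambda s^{1/2}/c$, $p=s\log(ed/s)$ and $\mathcal H=\{\mathbf h:\|\mathbf h\|\le r,\ \|\mathbf h\|_1\le4rs^{1/2}\}$. Let $W$ be the supremum over $\mathcal H$ of the absolute deviation of $L(\boldsymbol\beta+\mathbf h)-L(\boldsymbol\beta)$ from its mean.

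Write $L$ as an average of means over disjoint pairs (Hoeffding, 1963). Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the $L^p$ norm of $W$ by a constant times that of $n^{-1/2}\sup_{\mathcal H}\mathbf g^T\mathbf h$, where $\mathbf g\sim N(\mathbf0,\boldsymbol\Sigma)$. The Gaussian width of $\mathcal H$ is $\lesssim rp^{1/2}$ (Plan and Vershynin, 2013). Gaussian concentration now gives $(EW^p)^{1/p}\lesssim r(p/n)^{1/2}$, with a constant depending only on $\Lambda$. For $c_\Lambda$ large, $W\le\lambda rs^{1/2}$ with probability at least $1-e^{-p}$.

On that event, for $\mathbf h\in\mathcal H$, the penalized loss at $\boldsymbol\beta+\mathbf h$ exceeds its value at $\boldsymbol\beta$ by at least

$$c\|\mathbf h\|^2-\lambda rs^{1/2}+\lambda(\|\mathbf h\|_1-2s^{1/2}\|\mathbf h\|).$$

This is positive on both parts of the boundary of $\mathcal H$. Convexity proves (A.2). Since $\delta/\lambda\to\infty$, it follows that $k\asymp s$ and $\|\mathbf v-\boldsymbol\beta\|\lesssim\lambda s^{1/2}$.

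*Step 2: the number of early failures.* By A1–A3, uniformly for $t\le1$,

$$EF(\log t-\boldsymbol\beta^T\mathbf X)\asymp Ef(\log t-\boldsymbol\beta^T\mathbf X)\asymp t^\nu. \tag{A.3}$$

Hence $EN(t)\asymp nt^\nu$ for small $t$. At $\tau_0=r_n/K_n$, we have $n\tau_0^\nu=s^{1/2}/r_n^2\to\infty$. Apply binomial concentration at a small and a large multiple of $\tau_0$. With probability tending to one,

$$\tau\asymp\tau_0,\qquad\rho(\tau)\asymp r_n,\qquad m\asymp s^{1/2}/r_n^2.$$

The number of early failures in the third part has the same order as $m$.

*Step 3: the mean contrast.* Condition on the first two parts. Gaussian integration by parts, as in Brillinger (1982), gives

$$E(\boldsymbol\xi\mid T\le\tau)=a\boldsymbol\beta,\qquad a=-(2\Lambda)^{-1/2}\frac{Ef(\log\tau-\boldsymbol\beta^T\mathbf X)}{EF(\log\tau-\boldsymbol\beta^T\mathbf X)}.$$

By (A.3), $|a|\asymp1$.

Given either $T\le\tau$ or early failure, the law of $(\mathbf X,\tilde{\mathbf X})$ has density $\lesssim e^{-\nu\boldsymbol\beta^T\mathbf X}$ relative to its unconditional law. This density is bounded in $L^2$. By the Cauchy–Schwarz inequality, the conditional second moment matrices of $\boldsymbol\xi$ and $\mathbf A$ have bounded norm. In particular, $\|\boldsymbol\Gamma\|\lesssim1$.

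Requiring $\Delta=1$ reweights the law given $T\le\tau$ by a factor $1+O(K\tau)$. This changes the mean of $\boldsymbol\xi$ by $O(r_n)$ in norm. The variables $\xi_j-A_j$ are unconditionally orthogonal, with $L^2$ norm $O(e^{-M^2/4})$. By Bessel's inequality, clipping changes the mean by $O(e^{-M^2/4})=o(r_n)$. Hence $\|\boldsymbol\mu-a\boldsymbol\beta\|\lesssim r_n$.

*Step 4: power.* The projection defining $\mathbf w$ involves one fixed direction, in which the sampling error is $O_p(m^{-1/2})=O_p(r_n)$. Thus both $\|\mathbf w-a\boldsymbol\beta\|$ and $D$ are $O_p(r_n+\lambda s^{1/2})=o_p(\delta s^{1/2})$. By Theorem 1(ii),

$$\widehat B=O_p(D+r_n+Mr_n^2)=o_p(\delta s^{1/2}).$$

All but $o_p(s)$ important variables have $|w_j|\ge|a|\delta/2$. The smallest $|w_j|$ at or above that level satisfies the inequality in step 4 of Algorithm 1, with probability tending to one. All those variables are then selected. ∎

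## Appendix 4

### Proof of Theorem 3

Rescale time so that $K=1$. Write $P=P_S$, and let $\boldsymbol\beta$ be its coefficient vector. Take $\mathbf b$ supported on $S$, with $\|\mathbf b\|\lesssim1/\log n$. We construct a law with coefficients $\boldsymbol\beta+\mathbf b$ in which censoring conceals $\mathbf b$, except among the earliest failures.

*Step 1: a frailty.* Represent $F$ as a mixture over a variable $U$. In general, let $U=\pm1$ with equal probabilities, and give $\epsilon$ the conditional density $f(y\mid u)=f(y)[1+u\{1/2-F(y)\}]$. For the last assertion of the theorem, let $U$ instead be the normal summand of $\epsilon$. Put

$$\varphi_1(y,u)=\frac{\mathrm{pr}(\epsilon>y\mid U=u)}{1-F(y)},\qquad\varphi_2(y,u)=\frac{f(y\mid u)}{f(y)}.$$

For $y\le2$ and $|u|\le1$, these functions and their $y$-derivatives are bounded. Their Gram matrix $E\{\varphi_i\varphi_lI(|U|\le1)\}$ is uniformly nonsingular. In the binary case, this follows from $\varphi_1=1-uF/2$ and $\varphi_2-\varphi_1=u(1-F)/2$. In the normal case, both functions are smooth in $e^{\nu y}\in[0,e^{2\nu}]$, and their ratio is proportional to $e^{-\nu u}$.

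Inverting the Gram matrix gives functions $\psi_1(y,u)$ and $\psi_2(y,u)$ that vanish for $|u|>1$, are bounded together with their $y$-derivatives, and satisfy

$$E\{\varphi_i(y,U)\psi_l(y,U)\}=I(i=l). \tag{A.4}$$

*Step 2: the censoring law.* Put $\eta=\boldsymbol\beta^T\mathbf X$ and $\zeta=\mathbf b^T\mathbf X$. Let $f_\eta(t)$ and $\bar F_\eta(t)$ be the density and survival function of $e^{\eta+\epsilon}$. Under $P$, given $\mathbf X$, observed failures have subdensity $p_1(t)=e^{-t/2}f_\eta(t)$ on $(0,1)$. There is an atom $p_*=e^{-1/2}\bar F_\eta(1)$ at $(Z,\Delta)=(1,0)$.

Fix a small constant $c$ and work on the set $\mathcal G=\{|\eta|\le1,\ |\zeta|\le c\}$. There $p_*$ is bounded below. Also $n\,\mathrm{pr}(\mathcal G^c)\to0$. With $\ell=\partial_\eta\log f_\eta$, write

$$f_{\eta+\zeta}/f_\eta=1+\ell\zeta+\varrho.$$

By A3, the quantities $\ell$, $t\partial_t\ell$, $\varrho/\zeta^2$ and $t\partial_t\varrho/\zeta^2$ are bounded for $t\le1$. Define

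$$h_0=\ell\,\mathrm{sgn}(\zeta)(|\zeta|-ct)_+,\qquad h_1=\varrho\,(1-ct/\zeta^2)_+,\qquad h=h_0+h_1.$$

Our target law has failure subdensity $p_1(1+h)$, the same censoring subdensity as $P$ on $(0,1)$, and atom $p_*-\int_0^1p_1h$. Its probability of being at risk at time $t<1$ is

$$H(t)=e^{-t/2}\bar F_\eta(t)-\int_0^tp_1h.$$

Define $g_1$ and $g_2$ by

$$H=e^{-t/2}\bar F_{\eta+\zeta}(1+g_1),\qquad p_1(1+h)=e^{-t/2}f_{\eta+\zeta}(1+g_2). \tag{A.5}$$

We claim that $|g_i|\lesssim ct$ and $|\partial_tg_i|\lesssim c$, with constants free of $c$. For $g_2$, this follows from

$$g_2=-\frac{\ell\,\mathrm{sgn}(\zeta)\min(|\zeta|,ct)+\varrho\min(1,ct/\zeta^2)}{1+\ell\zeta+\varrho}.$$

For $g_1$, the product $g_1\bar F_{\eta+\zeta}$ vanishes at zero and has derivative

$$-g_2f_{\eta+\zeta}-\tfrac12e^{t/2}\int_0^tp_1h=O(c).$$

Here we used $tf_{\eta+\zeta}\lesssim1$ and $|h|\lesssim c$. Since $\bar F_{\eta+\zeta}$ is bounded below, the claim follows.

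Now take $(U,\epsilon)$ independent of $\mathbf X$, and put $\log T=\eta+\zeta+\epsilon$. Given $(\mathbf X,U)$, let $C\le1$ be independent of $T$, with survival function

$$G(t)=e^{-t/2}\{1+g_1\psi_1(y,U)+g_2\psi_2(y,U)\},\qquad y=\log t-\eta-\zeta,\quad t<1.$$

Off $\mathcal G$, use $G(t)=e^{-t/2}$. By the claim, $G(0)=1$ and the censoring hazard is $1/2+O(c)$. For small $c$, it lies in $[0,1]$.

Let $Q_{\mathbf b}$ be the resulting law of $(Z,\Delta,\mathbf X)$. Average over $U$ and use (A.4) and (A.5). On $\mathcal G$, the at-risk probability is $H$ and the failure subdensity is $p_1(1+h)$. These two functions determine the law of $(Z,\Delta)$ given $\mathbf X$. Hence $Q_{\mathbf b}$ is exactly the target on $\mathcal G$.

*Step 3: hiding the frailty in the covariates.* Choose $j_0\notin S$ and partition the range of $X_{j_0}$ into $n^3$ equally likely cells. Attach an independent copy of $U$ to each cell, and give each subject the value attached to its cell.

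For every such assignment, $U$ is a function of $\mathbf X$, so the construction in Step 2 belongs to $\mathcal P_K$. All variables in

$$S_0=\{j\in S:\beta_j+b_j=0\}$$

are then unimportant. With probability at least $1-1/n$, the subjects occupy distinct cells. The mixture over assignments is therefore within $1/n$ of $Q_{\mathbf b}^n$ in total variation.

For the last assertion of the theorem, take instead $U=\boldsymbol\theta^T\mathbf X_{S^c}$, with $\boldsymbol\theta\sim N\{\mathbf0,\mathbf I/(d-s)\}$. For every $\boldsymbol\theta$, model (1) holds with log-Weibull errors. Given the design, $(U_1,\dots,U_n)$ is $N(\mathbf0,\mathbf W)$, where

$$E\|\mathbf W-\mathbf I\|_F^2=(n^2+n)/(d-s)\to0.$$

The mixture is again within $o(1)$ of $Q_{\mathbf b}^n$.

In either case, FDR control implies that, uniformly in $\mathbf b$,

$$E_{Q_{\mathbf b}^n}\{|R\cap S_0|/\max(|R|,1)\}\le q+o(1). \tag{A.6}$$

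Likewise, the hypothesis of (iii) implies $Q_{\mathbf b}^n(j\in R)\le q+o(1)$ for $j\in S_0$.

*Step 4: likelihood ratios.* Let $\tilde Q_{\mathbf b}$ equal $P$ off $\mathcal G$. On $\mathcal G$, let it be the target law with $h_0$ in place of $h$. By the Cauchy–Schwarz inequality, the atom contributes no more than a constant times the failures in the bounds below.

The function $h_1$ is $O(\zeta^2)$ and vanishes for $t>\zeta^2/c$. The squared Hellinger distance between $Q_{\mathbf b}$ and $\tilde Q_{\mathbf b}$ is therefore

$$\lesssim\|\mathbf b\|^{4+2\nu}+\mathrm{pr}(\mathcal G^c). \tag{A.7}$$

Write $d\tilde Q_{\mathbf b}/dP=1+V_{\mathbf b}$. Here $V_{\mathbf b}$ is a function of $(Z,\Delta,\eta,\zeta)$ that is odd in $\zeta$. Since $h_0=O(|\zeta|)$ vanishes for $t>|\zeta|/c$,

$$E_PV_{\mathbf b}^2\lesssim\|\mathbf b\|^{2+\nu}. \tag{A.8}$$

In particular, the total variation distance between $Q_{\mathbf b}^n$ and $P^n$ tends to zero if $n\|\mathbf b\|^{2+\nu}\to0$. Taking $b_j=-\delta$ for one $j\in S$, and all other entries zero, proves (iii).

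*Step 5: proof of (i).* By passing to subsequences, we may assume that $s$ is bounded or tends to infinity. If $s$ is bounded, take $\mathbf b=-\boldsymbol\beta$. Step 4 transfers (A.6), with $S_0=S$, to $P^n$. Adding the FDR bound at $P$ gives $P^n(R\ne\emptyset)\le2q+o(1)$.

Suppose $s\to\infty$, and fix $0<\gamma<1/4$. Draw a uniform subset $S_1\subset S$ of size $s_1=\lceil\gamma s\rceil$. Define $\mathbf b$ by

$$\beta_j+b_j=(\delta s/s_1)I(j\in S_1).$$

Then $\mathbf b^T\boldsymbol\beta=0$, and $\|\mathbf b\|$ is nonrandom and at most $\delta(s/\gamma)^{1/2}$. Thus $n\|\mathbf b\|^{2+\nu}=o(s^{1/2})$. As $s\le n$, (A.7) allows us to replace $Q_{\mathbf b}^n$ by $\tilde Q_{\mathbf b}^n$ with error $o(1)$.

Let $\mathbf b'$ be an independent draw. Under $P$, the Gaussian pair $(\zeta,\zeta')$ is independent of $(Z,\Delta,\eta)$. Its correlation is

$$r=\frac{|S_1\cap S_1'|-s_1^2/s}{s_1(1-s_1/s)}.$$

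An odd function has no constant term in its Hermite expansion. Expanding in $\zeta$ and $\zeta'$ and using (A.8), we obtain

$$n|E_PV_{\mathbf b}V_{\mathbf b'}|\le n|r|\,E_PV_{\mathbf b}^2=o(1)\,s^{1/2}|r|.$$

By Hoeffding's (1963) inequality for sampling without replacement, $s^{1/2}r$ is sub-Gaussian uniformly in $s$. Consequently,

$$E_{\mathbf b,\mathbf b'}\exp(n|E_PV_{\mathbf b}V_{\mathbf b'}|)\to1. \tag{A.9}$$

For $j\in S$, let $\bar Q_j$ be the mixture of $\tilde Q_{\mathbf b}^n$ conditional on $j\notin S_1$. The conditioning event has probability at least $1/2$. Hence, by (A.9),

$$\chi^2(\bar Q_j,P^n)\le4E_{\mathbf b,\mathbf b'}\{\exp(n|E_PV_{\mathbf b}V_{\mathbf b'}|)-1\}\to0,$$

uniformly in $j$.

Put $\phi_j=I(j\in R,\ |R|\ge\gamma s)/\max(|R|,1)$, so that $\phi_j\le1/(\gamma s)$. The last display and (A.6) give

$$\sum_{j\in S}E_{P^n}\phi_j\le\sum_{j\in S}E_{\bar Q_j}\phi_j+o(1)\le\frac q{1-\gamma}+o(1).$$

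FDR control at $P$ gives $\sum_{j\notin S}E_{P^n}\phi_j\le q$. Since $\sum_j\phi_j=I(|R|\ge\gamma s)$, the power is at most $\gamma+q+q/(1-\gamma)+o(1)$. Let $\gamma\to0$.

*Step 6: proof of (ii).* Let $P_0$ be the corresponding law with $\boldsymbol\beta=\mathbf0$. Modify $P_S$ by generating the outcome as under $P_0$ whenever $|\eta|>1$. This changes $P_S^n$ by $o(1)$ in total variation. By A3, the modified likelihood ratio relative to $P_0$ is $1+O(|\eta|)$. The Kullback–Leibler divergence for the whole sample is therefore $O(ns\delta^2)$.

Draw $S$ uniformly, and consider the event $\mathcal E=\{|R\cap S|\ge\gamma s,\ |R|\le s/\gamma\}$. When the data come from $P_0^n$, the sets $R$ and $S$ are independent. Then $\mathcal E$ has probability at most $2^s\{s/(\gamma d)\}^{\gamma s}$. When the data come from $P_S^n$, Fano's inequality gives

$$\mathrm{pr}(\mathcal E)\le\frac{O(ns\delta^2)+\log2}{\gamma s\log(\gamma d/s)-s\log2}+o(1)\to0.$$

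If $|R|>s/\gamma$, then $\mathrm{FSP}\ge1-\gamma$, which has probability at most $q/(1-\gamma)$. The average power is thus at most $\gamma+q/(1-\gamma)+o(1)$. Let $\gamma\to0$. ∎
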